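# The Weak-to-Strong Rate of Localized Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well localized mixtures can amplify a weak learner of accuracy $p>1/2$, when gates and experts are functions of the weak hypotheses' predictions. Consider $T$ rounds of LocBoost with product gates, which include diagonal Gaussians, and experts that read one weak hypothesis. The optimal worst-case log-loss is $\Theta_p(T^{-\theta})$, where $\theta=\ln\frac{p}{1-p}/\ln\frac1p$. The lower bound holds for every training method, and greedy likelihood maximization attains it. If instead each expert and its gate read $r$ weak hypotheses, and the number of experts is unlimited, the optimal worst-case loss is within a factor of two of $(\frac{1-p}{p})^r$. This second lower bound also covers softmax and top-$k$ routing. For unate gates we find the exact exponential trade-off between the loss and the number of experts.

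## 1 INTRODUCTION

Boosting turns a learner that beats chance on every distribution into an accurate one. If the weak hypotheses have accuracy $p=(1+\gamma)/2$, a vote over $O(\gamma^{-2}\log(1/\epsilon))$ of them has error at most $\epsilon$ [3]. Meir, El-Yaniv and Ben-David [10] proposed to mix probabilities instead, with weights that vary over the input space. Starting from $P_0\equiv 1/2$, their LocBoost algorithm chooses a gate $g_t$ with values in $[0,1]$ and an expert $e_t$, and sets

$$P_t(c|x)=(1-g_t(x))\,P_{t-1}(c|x)+g_t(x)\,e_t(c|x),\qquad c=\pm1. \tag{1}$$

Each round maximizes the likelihood. They give generalization bounds for smoothly gated mixtures. They also state that, under regularity conditions, the greedy procedure comes within $O(1/T)$ of the best $T$-round model. Neither result says how good that best model is, and so neither says how quickly the architecture converts weak learning into strong learning.

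In this work we answer this question for gates and experts computed from the predictions of weak hypotheses. Suppose first that the gates are products over any number of predictions, as Gaussian gates are, and that each expert reads one prediction. The best log-loss that can be guaranteed after $T$ rounds lies between

$$\tfrac12(2T+1)^{-\theta}\quad\text{and}\quad 4\Big(1+\frac{T}{16\theta}\Big)^{-\theta},\qquad \theta=\frac{\ln(p/(1-p))}{\ln(1/p)} .$$

The greedy procedure achieves the upper bound. Joint optimization of all rounds can therefore improve its worst-case guarantee by at most a factor depending on $p$. A log-loss of $O(1/T)$ can be guaranteed exactly when $p\ge(\sqrt5-1)/2$. The same exponent governs the classification error of decision lists of conjunctions of weak hypotheses. It is linear in $\gamma$ for small $\gamma$, whereas the exponent for boosting with decision trees is quadratic [6].

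We then allow much more general gates and routing rules, and limit only the number $r$ of weak hypotheses read by each expert together with its gate. No number of experts brings the worst-case loss below $\frac12(\frac{1-p}{p})^r$, and LocBoost approaches this value to within a factor of four. For unate gates, such as logistic and threshold gates, we determine the exponential number of experts needed for each intermediate loss exponent.

Our lower bounds concern the predicted probabilities. They apply to the log-loss, to margins, and to the error of a label drawn from the model. They do not apply to the sign of a soft mixture, since constant gates already express the majority vote.

Several earlier results are close to ours. The hard problem is the *coin problem*. At constant error, its depth-two formulas are known to have size $2^{\Theta(1/\gamma)}$ [11, 1, 8]. For decision lists we obtain the exact exponent, at every bias and every error level. Hellman and Cover [4] found the limiting error of a time-invariant two-state automaton, and their idea of changing state only on extreme observations underlies our upper bounds. Tay, Tsitsiklis and Win [13] bound the rate of decay for tandem networks. Both of these works assume that each stage receives a fresh, conditionally independent observation, while our experts may share weak hypotheses arbitrarily.

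To handle this sharing we use random restrictions. Completing a restriction in favour of one rule is a technique applied to decision lists by Lovett, Wu and Zhang [9] and by Rossman [12]. The step from the width of a rule to a power of its weight in Theorem 2 parallels Rossman's shrinkage argument. Our version, Lemma 2, works for soft routers and arbitrary scores, and it reduces the unate case to the Neyman–Pearson lemma. Kane [5] earlier used unateness to obtain a sensitivity bound of the form $\sqrt{n\log N}$ for intersections of $N$ halfspaces.

Section 2 proves the lower bounds. Section 3 gives an incremental algorithm that matches them. Section 4 contains numerical values of the exponents and two comparisons, and Section 5 lists open questions.

## 2 LOWER BOUNDS FOR MIXTURES OF EXPERTS

Some restriction on the gates is necessary. As observed in [10], two constant experts with unrestricted gates fit any labels. On the other hand, gates that are unrelated to the weak learner can be useless, as we show in Section 4. We therefore compute both gates and experts from weak hypotheses.

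Throughout, $1/2<p<1$ and

$$q=1-p,\qquad \gamma=p-q,\qquad \rho=p/q,\qquad \theta=\ln\rho/\ln(1/p).$$

Note that $\rho^{-1}=p^{\theta}$.

**Definition 1** *A* problem *consists of a finite set $\mathcal X$, labels $y:\mathcal X\to\{\pm1\}$, a distribution $D$ on $\mathcal X$, and a class $\mathcal H=\{h_1,\dots,h_n\}$ of $\pm1$-valued functions. It is* $p$-weakly learnable *if for every distribution $W$ on $\mathcal X$ some $h\in\mathcal H$ has $\mathbf P_W[h(x)=y(x)]\ge p$. A* weak learner *returns such an $h$ when given $W$.*

For example, $D$ may be uniform on a training sample. The log-loss and the randomized error of a model $P$ are

$$L(P)=\mathbb E_D[-\ln P(y(x)|x)],\qquad R(P)=\mathbb E_D[1-P(y(x)|x)].$$

Always $R\le L$. If $P$ takes values in $\{0,1\}$, then $R$ is its classification error.

Our models see $x$ through $z=(h_1(x),\dots,h_n(x))$, and we regard them as defined on all of $\{\pm1\}^n$. For a class $\mathcal M$ of models, specified for every $n$, put

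$$L^*(\mathcal M)=\sup\ \inf_{P\in\mathcal M}L(P),\qquad R^*(\mathcal M)=\sup\ \inf_{P\in\mathcal M}R(P),$$

where the suprema range over all $p$-weakly learnable problems.

**Definition 2** *A* router *is a map $\pi$ from a product of $N$ subsets of $\mathbb R$ to the probability vectors of length $N$. It is* competitive *if $\pi_j(a)$ is non-increasing in $a_l$ for every $l\ne j$. Given scores $a_j(z)$ and experts $e_j(\cdot|z)$, which are distributions on $\{\pm1\}$, the corresponding mixture is*

$$P(c|z)=\sum_{j}\beta_j(z)\,e_j(c|z),\qquad \beta_j(z)=\pi_j(a_1(z),\dots,a_N(z)).$$

The usual routers are competitive.

- The normalized router $\pi_j=a_j/\sum_l a_l$, with positive scores, gives the class $\mathrm{co}_{\mathcal A}(\mathcal H)$ of [10] and softmax gating.
- The top-$k$ router normalizes the $k$ largest positive scores, with ties broken by index. Raising $a_l$ cannot bring $j$ into the top $k$, and cannot lower the sum of the $k$ largest scores.
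- The recursion (1) has $\pi_t=a_t\prod_{s>t}(1-a_s)$ for $0\le t\le T$, with $a_0=1$, $a_t=g_t$ and $e_0=P_0$. We call this mixture a *cascade*.

**Definition 3** *We consider three classes of models.*

- *$\mathcal M_r$ consists of the mixtures with a competitive router in which, for each $j$, both $a_j$ and $e_j$ depend only on a set $I_j$ of at most $r$ coordinates. The number of experts and the overlaps of the sets $I_j$ are arbitrary.*
- *$\mathcal U_{r,N}$ consists of the members of $\mathcal M_r$ with at most $N$ experts whose scores are* unate. *This means that each score is non-decreasing or non-increasing in each coordinate. The direction may depend on the score and on the coordinate.*
- *$\mathcal C_T$ consists of the $T$-round cascades in which each expert depends on at most one coordinate, and each gate is a product $g_t(z)=\prod_{i=1}^n g_{ti}(z_i)$ with $g_{ti}:\{\pm1\}\to[0,1]$.*

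For $y=\pm1$, let $\mu_y$ be the distribution under which the coordinates $z_i$ are independent and each equals $y$ with probability $p$. Define

$$\mathrm{err}_p(P)=\tfrac12\sum_{c=\pm1}\mathbb E_{\mu_{-c}}P(c|z).$$

The first lemma shows that it is enough to bound this quantity.

**Lemma 1** *Let $\psi$ be continuous on $(1/2,1)$. If $\mathrm{err}_{p'}(P)\ge\psi(p')$ for all $p'$, all $n$ and all $P\in\mathcal M$, then $L^*(\mathcal M)\ge R^*(\mathcal M)\ge\psi(p)$.*

**Proof** Let $\mathcal X=\{z\in\{\pm1\}^n:|\sum_i z_i|\ge\gamma n\}$, with $y(z)=\mathrm{sgn}\sum_i z_i$ and $h_i(z)=z_i$. At least $pn$ hypotheses are correct at each point. By averaging, the problem is $p$-weakly learnable.

Fix $p'>p$. To sample from $D$, choose $y$ uniformly and draw $z$ from the product distribution with parameter $p'$, conditioned on $y\sum_i z_i\ge\gamma n$. By Hoeffding's inequality this condition fails with probability at most $e^{-2n(p'-p)^2}$. Hence every $P$ has $R(P)\ge\mathrm{err}_{p'}(P)-e^{-2n(p'-p)^2}$. Let $n\to\infty$ and then $p'\downarrow p$. ■

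The difficulty in bounding $\mathrm{err}_p$ is that the weight $\beta_j$ may depend on all $n$ coordinates, even though the score $a_j$ does not. The next lemma removes this difficulty. Given a distribution $\nu$ on $\{\pm1\}^{I}$, we write $\nu\times\mu_y$ for the distribution that draws the coordinates in $I$ from $\nu$ and, independently, the remaining ones from $\mu_y$.

**Lemma 2** *Consider a mixture with a competitive router, in which $a_j$ and $e_j$ depend only on the coordinates in $I_j$. There are numbers $w_{jc}\ge0$ with $\sum_{j,c}w_{jc}=1$, and distributions $\nu_j$ on $\{\pm1\}^{I_j}$, such that*

$$\mathbb E_{\nu_j\times\mu_y}\big[\beta_j(z)\,e_j(c|z)\big]\ \ge\ w_{jc}\qquad\text{for all } j,c,y. \tag{2}$$

*Moreover:*

*(i) $\nu_j(v)\le p^{|I_j|}$ for every $v$;*

*(ii) if $a_j$ is unate, then under $\nu_j$ the coordinates are independent, and each takes one of its two values with probability $p$.*

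**Proof** Draw $\xi\in\{+1,-1,*\}^n$ with independent coordinates, taking these values with probabilities $q,q,\gamma$. A *completion* replaces each star by a sign. Filling every star with $y$ produces a sample from $\mu_y$, because $q+\gamma=p$.

For each $j$, let $v_j$ be a completion of $\xi_{I_j}$ that maximizes $a_j$, chosen as a function of $\xi_{I_j}$ alone. If $a_j$ is unate, fix for each coordinate a value that $a_j$ weakly prefers, and fill the stars with these values. Different experts may fill the same star differently. Let $\nu_j$ be the law of $v_j$, and set

$$\bar a_j=a_j(v_j),\qquad w_{jc}=\mathbb E\big[\pi_j(\bar a)\,e_j(c|v_j)\big].$$

These numbers sum to one, since $\pi(\bar a)$ is a probability vector.

Now fix $j$ and $y$. Let $z$ be the completion of $\xi$ that equals $v_j$ on $I_j$ and fills all other stars with $y$. Its law is $\nu_j\times\mu_y$. We have $a_j(z)=\bar a_j$, and $a_l(z)\le\bar a_l$ for every $l\neq j$. As the router is competitive, $\beta_j(z)\ge\pi_j(\bar a)$. Also $e_j(c|z)=e_j(c|v_j)$. Taking expectations gives (2).

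The event $v_j=v$ requires $v$ to be a completion of $\xi_{I_j}$, which has probability $p^{|I_j|}$. This proves (i). In the unate case each coordinate independently takes its preferred value with probability $q+\gamma=p$. This proves (ii). ■

Under $\mu_y$, every assignment to $I_j$ has probability at least $q^{|I_j|}$. By (i), therefore, $\mu_y\ge\rho^{-|I_j|}(\nu_j\times\mu_y)$ pointwise. Apply (2) with $y=-c$ and write $w_j=\sum_c w_{jc}$. We obtain

$$\mathrm{err}_p(P)\ \ge\ \tfrac12\sum_j w_j\,\rho^{-|I_j|}. \tag{3}$$

To use (ii) we need the optimal trade-off for tests on $r$ coordinates.

**Definition 4** *For $0\le u\le1$ let*

$$B_r(u)=\min\big\{\mathbb E_{\mu_-}\varphi\ :\ \varphi:\{\pm1\}^r\to[0,1],\ \mathbb E_{\mu_+}\varphi\ge u\big\},$$

*and for $u>0$ let $b_r(u)=B_r(u)/u$.*

The likelihood ratio is $\mu_-(z)/\mu_+(z)=\rho^{-S}$, where $S=\sum_{i\le r}z_i$. By the Neyman–Pearson lemma [7], the minimum is attained by a randomized threshold test $\varphi_u$. This test is a non-decreasing function of the number of positive coordinates, and $\mathbb E_{\mu_+}\varphi_u=u$.

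The graph of $B_r$ thus joins the points $(\mu_+[S\ge s],\mu_-[S\ge s])$ by line segments. It is convex, passes through the origin, and varies continuously with $p$. Consequently $b_r$ is non-decreasing, and $b_r(u)=\rho^{-r}$ for $u\le p^r$.

**Theorem 1** *For all $r,N\ge1$,*

$$R^*(\mathcal M_r)\ \ge\ \tfrac12\,\rho^{-r},\qquad\qquad R^*(\mathcal U_{r,N})\ \ge\ \tfrac12\,b_r\Big(\frac1{2N}\Big).$$

**Proof** The first bound follows from (3) and Lemma 1.

For the second, fix $j$ and $c$. By (ii), $\nu_j\times\mu_{-c}$ and $\mu_{-c}$ are product distributions that agree outside a set $F\subseteq I_j$. On $F$, each coordinate equals $c$ with probability $p$ under the first distribution and $q$ under the second.

Average $\beta_j(z)e_j(c|z)$ over the coordinates outside $F$, and view the result as a function $\varphi$ of $(cz_i)_{i\in F}$. This is a test on at most $r$ coordinates, and $\mathbb E_{\mu_+}\varphi\ge w_{jc}$ by (2). Hence

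$$\mathbb E_{\mu_{-c}}[\beta_j(z)e_j(c|z)]=\mathbb E_{\mu_-}\varphi\ \ge\ B_r(w_{jc}).$$

There are at most $2N$ pairs $(j,c)$, and their weights sum to one. By convexity,

$$\mathrm{err}_p(P)\ \ge\ \tfrac12\sum_{j,c}B_r(w_{jc})\ \ge\ N B_r\Big(\frac1{2N}\Big)=\tfrac12\, b_r\Big(\frac1{2N}\Big).$$

Lemma 1 completes the proof. ■

**Corollary 1** $\;R^*(\mathcal U_{r,N})\ge\frac12\,\rho^{-\gamma r-\sqrt{2r\ln(2N)}}$.

**Proof** Let $u=1/(2N)$, and let $\tilde{\mathbb E}$ denote expectation under the distribution $\varphi_u\mu_+/u$. Then $b_r(u)=\tilde{\mathbb E}\rho^{-S}\ge\rho^{-\tilde{\mathbb E}S}$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give

$$e^{\lambda(\tilde{\mathbb E}S-\gamma r)}\le u^{-1}\,\mathbb E_{\mu_+}e^{\lambda(S-\gamma r)}\le u^{-1}e^{\lambda^2r/2}.$$

Optimizing $\lambda$ yields $\tilde{\mathbb E}S\le\gamma r+\sqrt{2r\ln(1/u)}$. ■

**Remark 1** The soft classifier $H=2P(+1|\cdot)-1$ has mean margin $1-2R(P)$. If $\mathbf P_D[yH\le\eta]\le\epsilon$ with $0\le\eta\le1$, this mean is at least $\eta-2\epsilon$. Such a margin condition can therefore be guaranteed in $\mathcal M_r$ only if $\eta-2\epsilon\le r\ln\rho$. In $\mathcal U_{r,N}$ it also requires $\eta-2\epsilon\le(\gamma r+\sqrt{2r\ln (2N)})\ln\rho$. For these classes, this limits how far localization can reduce the empirical term in margin bounds such as those of [10].

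We turn to cascades with product gates. Here a single gate may read all the weak hypotheses.

**Theorem 2** *For every $T\ge0$,*

$$L^*(\mathcal C_T)\ \ge\ R^*(\mathcal C_T)\ \ge\ \tfrac12\,(2T+1)^{-\theta}.$$

*For decision lists with at most $T$ conjunctions of literals and a default label, $R^*\ge\frac12(T+1)^{-\theta}$.*

**Proof** Consider first a decision list with $N$ rules, counting the default. Read in reverse order, it is a mixture with the cascade router, constant experts, and conjunctions as scores. Let $I_j$ be the set of variables in the $j$th conjunction.

We have $\beta_j\le a_j$, and exactly one assignment to $I_j$ satisfies $a_j$. Summing (2) over $c$ and using (i) gives

$$w_j\le\mathbb E_{\nu_j}a_j\le p^{|I_j|}.$$

Thus $\rho^{-|I_j|}=p^{\theta|I_j|}\ge w_j^{\theta}$. By (3) and convexity,

$$\mathrm{err}_p\ \ge\ \tfrac12\sum_j w_j^{1+\theta}\ \ge\ \tfrac12N^{-\theta}. \tag{4}$$

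Now take a cascade in $\mathcal C_T$. It is specified by the numbers $g_{ti}(\pm1)$, the two values of each $e_t(+1|\cdot)$, and the initial probability $1/2$. Replace these numbers by independent Bernoulli variables with the same means. For fixed $z$, the output is affine in each number separately, so its expectation is unchanged. Since $\mathrm{err}_p$ is linear in the output, it suffices to bound it for each outcome of this rounding.

After rounding, each gate is either zero or a conjunction of literals, and each expert is a deterministic function of one coordinate. Split each round into two rules according to the value of that coordinate, and discard the rules that cannot be satisfied. The result is a decision list with at most $2T+1$ rules. Apply (4) and Lemma 1. ■

**Remark 2** Theorem 2 depends on the form of the update (1). Two *normalized* Gaussian gates of width $s$, centred at $\pm(1,\dots,1)$ and paired with constant experts, give $P(+1|z)=1/(1+e^{-2\sum_i z_i/s^2})$. On the problems of Lemma 1, the log-loss of this model tends to zero with $s$. So when $\theta<1$, cascades in $\mathcal C_T$ cannot approach even this two-expert model at a dimension-free rate $O(1/T)$. The $O(1/T)$ statement in [10] takes the best cascade as its benchmark, and is not contradicted.

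## 3 A MATCHING INCREMENTAL ALGORITHM

We now show that the update (1) attains these bounds with constant experts. Each round builds a gate that opens when unusually many weak hypotheses agree on a label $c$, and moves the prediction towards $c$ there. The gate is built with the binomial potential of Freund's boost-by-majority algorithm [3], with different weights on the two classes.

For a non-decreasing $\varphi:\{0,\dots,k\}\to[0,1]$, write

$$u=\mathbb E\,\varphi(\mathrm{Bin}(k,p)),\qquad v=\mathbb E\,\varphi(\mathrm{Bin}(k,q)).$$

**Lemma 3** *Let $c\in\{\pm1\}$ and $\omega:\mathcal X\to[0,\infty)$. With at most $k$ calls to the weak learner one can find $f_1,\dots,f_k\in\mathcal H$ such that $G(x)=\varphi(\#\{i:f_i(x)=c\})$ satisfies*

$$\sum_x c\,y(x)\,\omega(x)G(x)\ \ge\ u\sum_{y(x)=c}\omega(x)-v\sum_{y(x)\ne c}\omega(x). \tag{5}$$

**Proof** Let $\tau(x)=p$ if $y(x)=c$, and $\tau(x)=q$ otherwise. Let $s_i(x)$ count the hypotheses among $f_1,\dots,f_i$ that predict $c$ at $x$. Define

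$$V_i(x,s)=\mathbb E\,\varphi\big(s+\mathrm{Bin}(k-i,\tau(x))\big),\qquad \Phi_i=\sum_x c\,y(x)\,\omega(x)\,V_i(x,s_i(x)).$$

Then $\Phi_0$ is the right side of (5), and $\Phi_k$ is the left side. Put

$$\Delta_i(x)=V_{i+1}(x,s_i(x)+1)-V_{i+1}(x,s_i(x))\ \ge 0.$$

Conditioning on one binomial trial gives $V_i(x,s_i(x))=V_{i+1}(x,s_i(x))+\tau(x)\Delta_i(x)$. Hence

$$\begin{aligned}\Phi_{i+1}-\Phi_i&=\sum_x c\,y(x)\,\omega(x)\Delta_i(x)\big(\mathbf 1[f_{i+1}(x)=c]-\tau(x)\big)\\&=\sum_x\omega(x)\Delta_i(x)\big(\mathbf 1[f_{i+1}(x)=y(x)]-p\big).\end{aligned}$$

Calling the weak learner on the distribution proportional to $\omega\Delta_i$ makes this difference non-negative. If $\omega\Delta_i$ vanishes identically, any $f_{i+1}$ will do. ■

The algorithm appears in Figure 1.

```
1. Given: a problem and a weak learner of accuracy p. Set P_0 = 1/2.
2. For t = 1, ..., T
   (a) Choose k and φ as in Theorem 3.
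       Let ℓ(x) = −ln P_{t−1}(y(x)|x).
   (b) For c = +1 and c = −1
         i. Set ω(x) = D(x)ℓ(x)/2 if y(x) = c, and ω(x) = D(x) otherwise.
        ii. Build G by Lemma 3.
       iii. Form a candidate by (1), with gate G/2 and the expert
            that always predicts c.
   (c) Let P_t be the candidate with the smaller loss L.
3. Output P_T.
```

Figure 1: LocBoost with gates built by the weak learner

The *hard variant* starts from the better constant label. It replaces $\ell(x)/2$ by $m(x)=1-P_{t-1}(y(x)|x)$, the gate $G/2$ by $G$, and $L$ by $R$. Write $\Lambda_t$ for $L(P_t)$ in Figure 1, and for $R(P_t)$ in the hard variant.

**Lemma 4** *In both variants, $\Lambda_t\le\Lambda_{t-1}-\frac14(u\Lambda_{t-1}-2v)$.*

**Proof** Consider the candidate for $c$ in Figure 1. If $y(x)=c$, convexity of $-\ln$ shows that the new loss at $x$ is at most $(1-G(x)/2)\ell(x)$. Otherwise the new loss is $\ell(x)-\ln(1-G(x)/2)\le\ell(x)+G(x)$. The total loss therefore falls by at least the left side of (5), and hence by at least

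$$\frac u2\,\mathbb E_D\big[\ell\cdot\mathbf 1[y=c]\big]-v\,\mathbf P_D[y\ne c].$$

The average of this quantity over the two values of $c$ is $u\Lambda_{t-1}/4-v/2$.

In the hard variant, the new error at $x$ is $(1-G(x))m(x)$ if $y(x)=c$, and at most $m(x)+G(x)$ otherwise. The same argument gives a decrease of at least $u\Lambda_{t-1}/2-v/2$, which suffices. ■

**Theorem 3** *The following hold on every $p$-weakly learnable problem.*

*(a) In round $t$, let $k$ be the least integer with $\rho^{-k}\le\Lambda_{t-1}/4$, and let $\varphi(s)=\mathbf 1[s=k]$. Stop if the loss reaches zero. Then Figure 1 outputs a member of $\mathcal C_T$ with*

$$L(P_T)\le4\Big(1+\frac T{16\theta}\Big)^{-\theta}.$$

*The hard variant outputs a decision list with at most $T$ conjunctions, whose classification error obeys the same bound.*

*(b) Fix $u\in(0,1]$, and use $k=r$ and $\varphi=\varphi_u$ in every round. Then Figure 1 outputs a member of $\mathcal U_{r,T+1}$ with*

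$$L(P_T)\le 2\,b_r(u)+e^{-uT/4}.$$

**Proof** (a) Each gate is a conjunction or half of one, and so it is a product gate. Here $u=p^k$ and $v=u\rho^{-k}\le u\Lambda_{t-1}/4$. Lemma 4 gives $\Lambda_t\le(1-u/8)\Lambda_{t-1}$. In particular the loss stays below one, so $k\ge1$ in every round.

Put $Z_t=(\Lambda_t/4)^{-1/\theta}$. By the minimality of $k$,

$$u=p\,\big(\rho^{-(k-1)}\big)^{1/\theta}\ \ge\ \frac1{2Z_{t-1}}.$$

Therefore

$$Z_t\ \ge\ Z_{t-1}\Big(1-\frac1{16Z_{t-1}}\Big)^{-1/\theta}\ \ge\ Z_{t-1}+\frac1{16\theta}.$$

Since $Z_0\ge1$, we get $Z_T\ge1+T/(16\theta)$, as required.

(b) Each gate is unate and reads at most $r$ coordinates. Here $v=u\,b_r(u)$, so Lemma 4 reads

$$\Lambda_t-2b_r(u)\le(1-u/4)\big(\Lambda_{t-1}-2b_r(u)\big).$$

Iterate this from $\Lambda_0=\ln2$. ■

**Remark 3** The proof uses only the decrease obtained in one round from the current model. The loss bounds therefore also hold for the exact greedy likelihood maximization of [10], over any family of gates and experts that contains those used above.

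Combining the two sections gives the following rates.

**Corollary 2** *For every $T\ge0$ and $r\ge1$,*

$$\tfrac12(2T+1)^{-\theta}\le R^*(\mathcal C_T)\le L^*(\mathcal C_T)\le4\Big(1+\frac T{16\theta}\Big)^{-\theta},$$

$$\tfrac12\rho^{-r}\le R^*(\mathcal M_r)\le L^*(\mathcal M_r)\le2\rho^{-r}.$$

*The two ends of the first line differ by a factor of at most $8\max(1,32\theta)^\theta$.*

**Proof** The first line combines Theorems 2 and 3(a), and the ratio follows from $2T+1\le\max(1,32\theta)(1+T/(16\theta))$. For the second line, use Theorem 1, and let $T\to\infty$ in Theorem 3(b) with $u=p^r$. ■

**Corollary 3** *Fix $p$ and $\alpha\in(p,1]$, and let $d(\alpha)=\alpha\ln\frac\alpha p+(1-\alpha)\ln\frac{1-\alpha}q$. If $r\to\infty$ and $N=e^{r\,d(\alpha)+o(r)}$, then both $R^*(\mathcal U_{r,N})$ and $L^*(\mathcal U_{r,N})$ equal*

$$\rho^{-(2\alpha-1)r+o(r)}.$$

**Proof** Let $A$ be the fraction of positive coordinates among $r$, so that $\mu_-/\mu_+=\rho^{-(2A-1)r}$. We use the binomial tail estimate $\mu_+[A\ge\alpha']=e^{-r\,d(\alpha')+o(r)}$ for $\alpha'\in(p,1]$ [2, Chapter 11]. The function $d$ is strictly increasing on this interval. Let $u=e^{-r\,d(\alpha)+o(r)}$, and take $r$ large.

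If $p<\alpha'<\alpha$, then $\mu_+[A\ge\alpha']\ge u$. Since $b_r$ is non-decreasing,

$$b_r(u)\le\frac{\mu_-[A\ge\alpha']}{\mu_+[A\ge\alpha']}\le\rho^{-(2\alpha'-1)r}.$$

If $\alpha<\alpha'\le1$, or $\alpha=\alpha'=1$, then $\mu_+[A>\alpha']\le u/2$. A test with $\mathbb E_{\mu_+}\varphi\ge u$ then has $\mathbb E_{\mu_+}[\varphi\,\mathbf 1[A\le\alpha']]\ge u/2$. Hence $b_r(u)\ge\frac12\rho^{-(2\alpha'-1)r}$.

Letting $\alpha'\to\alpha$ gives $b_r(u)=\rho^{-(2\alpha-1)r+o(r)}$. Now apply Theorem 1 with $u=1/(2N)$, and Theorem 3(b) with $T=N-1$ and $u=r^2/N$. In the latter, the term $e^{-uT/4}\le e^{-r^2/8}$ is negligible. ■

Thus, for unate scores, no competitive router has a better loss exponent than the greedy cascade with the same number of experts.

## 4 COMPARISONS AND NUMERICAL EXAMPLES

Kearns and Mansour [6] showed that decision trees with $T$ leaves can reach error $T^{-\Omega(\gamma^2)}$. The following short calculation gives an explicit limit on that exponent, which we can compare with $\theta$.

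**Proposition 1** *Let $\theta_0=\frac12\log_2\frac1{1-\gamma^2}$. For decision trees over the weak hypotheses with at most $T$ leaves, and for their convex combinations with constant weights,*

$$R^*\ge\tfrac12\,T^{-\theta_0}\rho^{-\frac12\sqrt{\log_2T}}.$$

**Proof** By linearity, consider one tree, with no variable repeated on a path. Take a leaf at depth $d$ whose queried values sum to $s$. Its probability under $\mu_\pm$ is $2^{-d}(1-\gamma^2)^{d/2}\rho^{\pm s/2}$. Hence

$$2\,\mathrm{err}_p\ge\mathbb E\big[(1-\gamma^2)^{d/2}\rho^{-|s|/2}\big],$$

where the leaf is the one reached by a uniform input. The mean depth is the entropy of this leaf, so $\mathbb Ed\le\log_2T$. Optional stopping gives $\mathbb Es^2=\mathbb Ed$. Apply Jensen's inequality and Lemma 1. ■

| Weak accuracy $p$ | Exponent $\theta$ for cascades and lists | Limit $\theta_0$ for trees |
|---|---|---|
| 0.51 | 0.059 | 0.00029 |
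| 0.55 | 0.336 | 0.0072 |
| 0.60 | 0.794 | 0.029 |
| $(\sqrt5-1)/2$ | 1 | 0.041 |
| 0.75 | 3.819 | 0.208 |

Table 1: Worst-case error exponents, computed from the formulas above

With $T=2^r$, Proposition 1 also covers constant gates and experts that read $r$ weak hypotheses. Their loss exponent per hypothesis read is at most $\frac12\ln\frac1{1-\gamma^2}\approx\gamma^2/2$. By Corollary 2, localization raises it to exactly $\ln\rho\approx2\gamma$.

We next consider Gaussian gates. A diagonal Gaussian $\exp(-\sum_i(z_i-m_i)^2/2s_i^2)$ is a product gate. Conversely, the gate $\frac12\prod_{i\in I}\mathbf 1[z_i=c]$ of Theorem 3(a) is a limit of such Gaussians. Outside $I$, take $m_i=0$ and $s_i\to\infty$. On $I$, take $s_i=s\to0$ and $m_i=c\,(1+s\sqrt{2\ln2/|I|})$. Constant experts are likewise limits of logistic experts. The first line of Corollary 2 therefore also holds for diagonal Gaussian gates on $z$ with one-variable logistic experts.

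The implementation in [10] uses *spherical* Gaussians on the raw input, with logistic experts on all coordinates. This choice has no dimension-free boosting guarantee. The XOR problem with irrelevant coordinates shows this.

**Proposition 2** *Let $x$ be uniform on $\{\pm1\}^n$, $n\ge2$, and let $y=x_1x_2$. This problem is $\frac34$-weakly learnable by halfspaces. Every $T$-round cascade with gates $\exp(-\|x-m\|^2/2s^2)$ and logistic experts has $R\ge\frac14-T/\sqrt n$.*

**Proof** A halfspace can classify any three of the four values of $(x_1,x_2)$ correctly, which gives weak learnability.

Write a gate as $a^{1-\delta(x)}$, where

$$a=e^{-(n+\|m\|^2)/2s^2},\qquad \delta(x)=\frac{2\langle m,x\rangle}{n+\|m\|^2}\in[-1,1].$$

For $\delta\ge0$ we have $a\le a^{1-\delta}\le(1-\delta)a+\delta$. For $\delta<0$ we have $0\le a-a^{1-\delta}\le|\delta|\,a\ln(1/a)$. In both cases $|a^{1-\delta}-a|\le|\delta|$. Also $\mathbb E|\delta|\le2\|m\|/(n+\|m\|^2)\le1/\sqrt n$.

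The output of a cascade is $1$-Lipschitz in each gate value. Replacing every gate by its constant $a$ therefore changes $R$ by at most $T/\sqrt n$. The resulting model is a fixed average of halfspaces, because a logistic expert is a halfspace with a random threshold. For each value of $(x_3,\dots,x_n)$, every halfspace errs on at least one of the four remaining points. ■

## 5 DISCUSSION

We have determined the worst-case log-loss of LocBoost with product gates and single-hypothesis experts, up to a factor depending only on the weak accuracy. The greedy procedure is optimal in this sense, and it can be realized with an ordinary weak learner. For experts and gates that read $r$ weak hypotheses, one coupling argument gives the limit for all competitive routers. For unate scores it also gives the optimal dependence on the number of experts. These results concern the loss on the distribution used for training, and so they complement the generalization bounds of [10].

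Three questions remain. First, we do not know whether the second bound of Theorem 1 holds without unateness. For arbitrary scores, the distribution $\nu_j$ in Lemma 2 need not be a product, and we obtain only the bound $\frac12\rho^{-r}$. Second, the leading constants in Corollary 2 are not determined. Third, the sign of a soft cascade may be more accurate than its log-loss suggests. It would be interesting to know the worst-case classification error of the particular cascade that likelihood maximization selects.
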